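\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,titlesec}
\titleformat*{\section}{\sffamily\large}
\titleformat*{\subsection}{\sffamily\normalsize}

\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\frob}[1]{\lVert #1 \rVert_{\mathrm{Fr}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the sketching central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketch replaces a tall dataset by a few random linear combinations of its rows. Ahfock, Astle and Richardson proved that the Hadamard and Clarkson-Woodruff sketches of a fixed dataset are asymptotically matrix normal when the largest leverage score tends to zero. They analyse the two sketches separately and appeal to a central limit theorem for dependent random variables. We give one elementary proof for both. Apart from the random signs, it uses only that the columns of a sketching matrix with $k$ rows have unit length and mean squared inner product at most $1/k$. Expanding a square controls the conditional covariance of the sketched data, and the conditional characteristic function is a product of cosines. The proof comes with an explicit error bound, and a similar calculation shows that the leverage condition is necessary.
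\end{abstract}

\section{Introduction}
Sketching algorithms compress an $n \times d$ dataset $\bm{A}$ to a $k \times d$ dataset $\widetilde{\bm{A}}=\bm{S}\bm{A}$, where $\bm{S}$ is a random matrix and $k$ is much smaller than $n$. If the entries of $\bm{S}$ are independent $N(0,1/k)$ variables, the rows of $\widetilde{\bm{A}}$ are a normal random sample, and classical theory describes the error caused by the compression. The Hadamard sketch \citep{ailon} and the Clarkson-Woodruff sketch \citep{clarkson} are much cheaper to apply, but their entries are discrete and dependent.

The sketching central limit theorem of \citet{ahfock} says that the distinction disappears as $n$ grows, provided that no observation keeps a fixed share of the total leverage. It is the result that carries their Gaussian theory of sketched regression over to the fast sketches. The obstacle to proving it is the dependence in $\bm{S}$, particularly for the Hadamard sketch, where neither the rows nor the columns are mutually independent.

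In this paper we show that one scalar moment, the mean squared inner product of two columns, contains all that needs to be known about this dependence. It equals $1/k$ for both sketches. From there the theorem follows by direct calculation, and the only limit theorem used is L\'evy's continuity theorem.

We first recall the two sketches and review the existing proof. We then state the central limit theorem, together with a finite sample bound, a converse and an application to regression. Proofs are collected in the supplementary information, where Sections \ref{app:columns} and \ref{app:clt} make up the whole proof of the central limit theorem.

\section{Background and related work}
\subsection{Preliminaries}
The source dataset $\bm{A}$ is non-random and has rank $d$, so all expectations refer to the sketch. We write $\norm{\cdot}$ for the Euclidean norm and $\frob{\cdot}$ for the Frobenius norm. The law of a $k \times d$ matrix with independent $N(0,1/k)$ entries is denoted by $MN(\bm{0},\bm{I}_k,\bm{I}_d/k)$.

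Let $\bm{A}=\bm{U}\bm{D}\bm{V}^{\T}$ be the thin singular value decomposition, and let $\bm{u}_1^{\T},\ldots,\bm{u}_n^{\T}$ be the rows of $\bm{U}$. The numbers $\norm{\bm{u}_i}^2$ are the leverage scores. Since $\bm{U}\bm{U}^{\T}$ is an orthogonal projection of rank $d$,
\begin{align}
\sum_{i}\norm{\bm{u}_i}^2=d, \qquad \sum_{i,j}(\bm{u}_i^{\T}\bm{u}_j)^2=d. \label{eq:projection}
\end{align}
Our bounds involve the sum of the squared leverage scores, $L=\sum_i\norm{\bm{u}_i}^4$. By \eqref{eq:projection},
\begin{align}
\max_i\norm{\bm{u}_i}^4 \le L \le d\max_i\norm{\bm{u}_i}^2. \label{eq:L}
\end{align}

\subsection{Data oblivious sketches}
\label{subsec:sketches}
Both sketches have the form
\begin{align}
\bm{S}=\bm{B}\,\mathrm{diag}(h_1,\ldots,h_n), \label{eq:form}
\end{align}
where $h_1,\ldots,h_n$ are independent uniform random signs, and $\bm{B}$ is a random $k\times n$ matrix that is independent of the signs. They differ in the columns $\bm{b}_1,\ldots,\bm{b}_n$ of $\bm{B}$.

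In the Clarkson-Woodruff sketch, the $\bm{b}_i$ are drawn independently and uniformly from the $k$ standard basis vectors of $\mathbb{R}^k$.

In the Hadamard sketch, we fix an $N\times N$ matrix $\bm{H}$ with entries $\pm1$ and orthogonal rows, where $N\ge n$. Row indices $r_1,\ldots,r_k$ are drawn independently and uniformly from $\{1,\ldots,N\}$, and
\begin{align*}
\bm{b}_i=k^{-1/2}(H_{r_1i},\ldots,H_{r_ki})^{\T} \quad (i=1,\ldots,n).
\end{align*}
Taking $N>n$ corresponds to the usual padding of the dataset with rows of zeroes.

\subsection{Existing arguments}
\citet{ahfock} reduce the problem to scalar triangular arrays by the Cram\'er-Wold device. For each sketch in turn they show that the summands are jointly symmetric and pairwise independent, compute the variances, and obtain Lindeberg's condition from Lyapunov's. They then apply the central limit theorem of \citet{pruss}. The Lindeberg-Feller theorem would do for the Clarkson-Woodruff sketch, whose summands are independent, but it does not apply to the Hadamard array. The Hadamard case also uses the sign patterns of a normalised Hadamard matrix, and needs a separate covariance estimate for the constant first column. The theorem has since been applied by \citet{ahfocktw} and \citet{browne}, and is reviewed by \citet{das}. We know of no other proof of it. \citet{wang} prove central limit theorems for quadratic forms in these sketches in a different regime, where $k$ also diverges.

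The tools in our proof are all familiar. Conditioning on everything except the signs is a standard way of treating sign-invariant variables \citep{berman}, and comparing characteristic functions factor by factor is the textbook route to the central limit theorem \citep[Section 27]{billingsley}. \citet{kapralov} obtain a Gaussian approximation by controlling a conditional covariance in Frobenius norm, for a Clarkson-Woodruff sketch followed by a Gaussian one. The square that we expand is the one behind the bound of \citet{welch} and the frame potential of \citet{benedetto}. The converse uses the usual variance formula for the squared norm of a sketch \citep{alon,weinberger}. Our contribution is to apply the Welch calculation to the Kronecker products $\bm{b}_i\otimes\bm{u}_i$. This removes the need for a dependent central limit theorem, for pairwise independence, and for any special treatment of a column of $\bm{H}$.

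\section{Asymptotics}
\subsection{Preliminaries}
We begin by isolating what the two sketches have in common.

\begin{definition}
A sketch of the form \eqref{eq:form} is \emph{balanced} if
\begin{align}
\norm{\bm{b}_i}=1 \ \text{ for all } i, \qquad E\{(\bm{b}_i^{\T}\bm{b}_j)^2\}\le 1/k \ \text{ for all } i\ne j. \label{eq:balanced}
\end{align}
\end{definition}

\begin{lemma}
\label{lem:columns}
The Clarkson-Woodruff and Hadamard sketches are balanced.
\end{lemma}

For the first sketch $1/k$ is a collision probability, and for the second it is the variance of an average of $k$ random signs (Section \ref{app:columns}). After this point the sketches are never distinguished.

Limits are taken along a deterministic sequence of $n\times d$ datasets $\bm{A}_{(n)}=\bm{U}_{(n)}\bm{D}_{(n)}\bm{V}_{(n)}^{\T}$ of rank $d$, with $k$ and $d$ fixed. All statements are therefore conditional on the source data. The regularity condition is that of \citet{ahfock}.

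\begin{assumption}
\label{assump:leverage}
The rows of $\bm{U}_{(n)}$ satisfy $\max_{i}\norm{\bm{u}_{(n)i}}^2\to0$ as $n\to\infty$.
\end{assumption}

\subsection{Sketching central limit theorem}
Theorem \ref{thm:clt} is the result of \citet{ahfock}, stated for the wider class of balanced sketches.

\begin{theorem}
\label{thm:clt}
For each $n$ let $\widetilde{\bm{A}}=\bm{S}\bm{A}_{(n)}$, where $\bm{S}$ is a $k\times n$ Hadamard sketch, Clarkson-Woodruff sketch or other balanced sketch. Under Assumption \ref{assump:leverage}, as $n\to\infty$,
\begin{align}
\widetilde{\bm{A}}\bm{V}_{(n)}\bm{D}_{(n)}^{-1}\overset{d}{\to}MN(\bm{0},\bm{I}_k,\bm{I}_d/k). \label{eq:clt}
\end{align}
\end{theorem}

The left side of \eqref{eq:clt} equals $\bm{S}\bm{U}_{(n)}$. We prove the theorem by bounding the error in its characteristic function at each $n$.

\begin{theorem}
\label{thm:bound}
Let $\bm{S}$ be a balanced $k\times n$ sketch, let $\bm{U}$ be an $n\times d$ matrix with orthonormal columns, and let $\bm{z}\in\mathbb{R}^{kd}$ list the entries of $\bm{S}\bm{U}$ row by row. For every $\bm{t}\in\mathbb{R}^{kd}$,
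\begin{align}
\left|E(e^{\mathrm{i}\bm{t}^{\T}\bm{z}})-e^{-\norm{\bm{t}}^2/(2k)}\right|\le \tfrac18\norm{\bm{t}}^4L+\tfrac12\norm{\bm{t}}^2L^{1/2}. \label{eq:bound}
\end{align}
\end{theorem}

Both theorems are proved in Section \ref{app:clt}. The two terms in \eqref{eq:bound} correspond to the two sources of randomness. Given $\bm{B}$, the vector $\bm{z}$ is a sum of fixed vectors with random signs, and the first term is the cost of treating this sum as normal. Its covariance depends on $\bm{B}$, and the second term is the cost of replacing that covariance by $\bm{I}_{kd}/k$.

The moment condition \eqref{eq:balanced} also shows that Assumption \ref{assump:leverage} cannot be weakened.

\begin{theorem}
\label{thm:converse}
If \eqref{eq:clt} holds for a sequence of balanced sketches, then Assumption \ref{assump:leverage} holds.
\end{theorem}

The proof is in Section \ref{app:converse}. A balanced sketch preserves the length of each single observation exactly. An observation with high leverage therefore leaves the total sum of squares of $\bm{S}\bm{U}$ with less variance than a normal limit requires.

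\subsection{Sketching estimators}
For regression take $\bm{A}=[\bm{y},\bm{X}]$ and $d=p+1$, suppressing the index $n$. Let $\bm{\beta}_F$ be the least squares coefficients for the full dataset, and put $RSS_F=\norm{\bm{y}-\bm{X}\bm{\beta}_F}^2$. Let $\bm{\beta}_S$ be a least squares solution for the sketched dataset $[\bm{S}\bm{y},\bm{S}\bm{X}]$.

\begin{corollary}
\label{cor:student}
For balanced sketches with $k\ge p$, under Assumption \ref{assump:leverage},
\begin{align*}
\left(\frac{k-p+1}{RSS_F}\right)^{1/2}(\bm{X}^{\T}\bm{X})^{1/2}(\bm{\beta}_S-\bm{\beta}_F)\overset{d}{\to}\mathrm{Student}(\bm{0},\bm{I}_p,k-p+1).
\end{align*}
\end{corollary}

\citet{ahfock} obtain this limit under the further assumption that $n^{-1}\bm{A}^{\T}\bm{A}$ has a positive definite limit. In Section \ref{app:student} we avoid that assumption by choosing a basis adapted to the regression.

\section{Discussion}
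The Hadamard and Clarkson-Woodruff sketches have the same limit because their columns have the same length and the same mean squared inner product. Condition \eqref{eq:balanced} is equally easy to check for common variants. If the rows of $\bm{H}$ are sampled without replacement, the second moment becomes $(N-k)/\{k(N-1)\}$, which is at most $1/k$. The Clarkson-Woodruff sketch may be generated by any hash function with collision probabilities at most $1/k$. Independent unit columns with $E(\bm{b}_i\bm{b}_i^{\T})=\bm{I}_k/k$ give the second moment $\mathrm{tr}(\bm{I}_k/k^2)=1/k$, which covers dense sign matrices and sparse sign matrices with a fixed number of nonzero entries per column.

The argument does use the mutual independence of the signs $h_i$. Also, although \eqref{eq:bound} is valid for all $n$, $k$ and $d$, it is a bound on characteristic functions. It does not by itself give a joint normal approximation in growing dimensions, or convergence of the moments of sketched estimators. \citet{yang} shows for the randomised singular value decomposition that a Gaussian limit can coexist with a diverging mean relative error.

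\appendix
\section*{Supplementary Information}
\setcounter{equation}{0}
\renewcommand\theequation{S.\arabic{equation}}

\section{Proof of Lemma \ref{lem:columns} (Column inner products)}
\label{app:columns}
The columns have unit length by construction. Let $i\ne j$. For the Clarkson-Woodruff sketch, $\bm{b}_i^{\T}\bm{b}_j$ is the indicator of the event $\bm{b}_i=\bm{b}_j$, which has probability $1/k$. For the Hadamard sketch, $\bm{b}_i^{\T}\bm{b}_j=k^{-1}\sum_{l=1}^kH_{r_li}H_{r_lj}$ is an average of $k$ independent signs. Each has mean $(\bm{H}^{\T}\bm{H})_{ij}/N=0$, because $N^{-1/2}\bm{H}$ is an orthogonal matrix. In both cases $E\{(\bm{b}_i^{\T}\bm{b}_j)^2\}=1/k$. \qed

\section{Proof of Theorems \ref{thm:clt} and \ref{thm:bound} (Sketching central limit theorem)}
\label{app:clt}
We have $\bm{S}\bm{U}=\sum_ih_i\bm{b}_i\bm{u}_i^{\T}$, so $\bm{z}=\sum_ih_i\bm{w}_i$ with $\bm{w}_i=\bm{b}_i\otimes\bm{u}_i$. These vectors satisfy $\bm{w}_i^{\T}\bm{w}_j=(\bm{b}_i^{\T}\bm{b}_j)(\bm{u}_i^{\T}\bm{u}_j)$, and in particular $\norm{\bm{w}_i}=\norm{\bm{u}_i}$. By \eqref{eq:balanced} and \eqref{eq:projection},
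\begin{align}
\sum_{i\ne j}E\{(\bm{w}_i^{\T}\bm{w}_j)^2\}\le\frac1k\sum_{i\ne j}(\bm{u}_i^{\T}\bm{u}_j)^2=\frac{d-L}{k}. \label{eq:offdiag}
\end{align}
The covariance of $\bm{z}$ given $\bm{B}$ is $\bm{C}=\sum_i\bm{w}_i\bm{w}_i^{\T}$. It has $\mathrm{tr}(\bm{C})=d$ and $\mathrm{tr}(\bm{C}^2)=L+\sum_{i\ne j}(\bm{w}_i^{\T}\bm{w}_j)^2$. Expanding the square and using \eqref{eq:offdiag},
\begin{align}
E\frob{\bm{C}-\bm{I}_{kd}/k}^2=E\{\mathrm{tr}(\bm{C}^2)\}-\frac{2d}{k}+\frac{kd}{k^2}\le L+\frac{d-L}{k}-\frac dk\le L. \label{eq:cov}
\end{align}

Fix $\bm{t}$ and put $a_i=\bm{t}^{\T}\bm{w}_i$, so that $\sum_ia_i^2=\bm{t}^{\T}\bm{C}\bm{t}$ and $\sum_ia_i^4\le\norm{\bm{t}}^4L$. Averaging over the signs gives $E(e^{\mathrm{i}\bm{t}^{\T}\bm{z}}\mid\bm{B})=\prod_i\cos a_i$. For every real $a$, both $\cos a$ and $e^{-a^2/2}$ lie between $1-a^2/2$ and $1-a^2/2+a^4/8$. Both also lie in $[-1,1]$, so replacing one factor at a time gives
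\begin{align}
\Bigl|\prod_i\cos a_i-e^{-\bm{t}^{\T}\bm{C}\bm{t}/2}\Bigr|\le\sum_i\bigl|\cos a_i-e^{-a_i^2/2}\bigr|\le\tfrac18\norm{\bm{t}}^4L. \label{eq:cos}
\end{align}
As $|e^{-x}-e^{-y}|\le|x-y|$ for $x,y\ge0$,
\begin{align}
\bigl|e^{-\bm{t}^{\T}\bm{C}\bm{t}/2}-e^{-\norm{\bm{t}}^2/(2k)}\bigr|\le\tfrac12\norm{\bm{t}}^2\,\frob{\bm{C}-\bm{I}_{kd}/k}. \label{eq:lip}
\end{align}
The last norm has mean at most $L^{1/2}$, by \eqref{eq:cov} and the Cauchy-Schwarz inequality. Adding \eqref{eq:cos} and \eqref{eq:lip} and taking the expectation over $\bm{B}$ proves Theorem \ref{thm:bound}.

Now take $\bm{U}=\bm{U}_{(n)}$. Assumption \ref{assump:leverage} and \eqref{eq:L} give $L\to0$, so the characteristic function of $\bm{z}$ converges pointwise to that of $N(\bm{0},\bm{I}_{kd}/k)$. By L\'evy's continuity theorem, $\bm{z}$ converges in distribution to this law. Since $\bm{z}$ lists the entries of $\bm{S}\bm{U}_{(n)}=\widetilde{\bm{A}}\bm{V}_{(n)}\bm{D}_{(n)}^{-1}$, this proves Theorem \ref{thm:clt}. \qed

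\section{Proof of Theorem \ref{thm:converse} (Necessity of the leverage condition)}
\label{app:converse}
In the notation of Section \ref{app:clt}, $\norm{\bm{z}}^2-d=2\sum_{i<j}h_ih_j\bm{w}_i^{\T}\bm{w}_j$. The products $h_ih_j$ with $i<j$ are orthonormal and independent of $\bm{B}$, so \eqref{eq:offdiag} gives
\begin{align*}
E\{(\norm{\bm{z}}^2-d)^2\}=2\sum_{i\ne j}E\{(\bm{w}_i^{\T}\bm{w}_j)^2\}\le\frac{2(d-L)}{k}.
\end{align*}
If \eqref{eq:clt} holds, then $\norm{\bm{z}}^2$ converges in distribution to $\chi^2_{kd}/k$, which has mean $d$ and variance $2d/k$. By the portmanteau lemma, $Z_n\overset{d}{\to}Z$ implies $Ef(Z)\le\liminf Ef(Z_n)$ for every continuous $f\ge0$ \citep[Lemma 2.2]{vaart}. Taking $f(x)=(x-d)^2$,
\begin{align*}
\frac{2d}{k}\le\liminf_{n\to\infty}\frac{2(d-L)}{k}.
\end{align*}
Hence $L\to0$, and Assumption \ref{assump:leverage} follows from \eqref{eq:L}. \qed

\section{Proof of Corollary \ref{cor:student} (Limit of the sketched coefficients)}
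\label{app:student}
Put $\bm{Q}=\bm{X}(\bm{X}^{\T}\bm{X})^{-1/2}$ and $\bm{e}=(\bm{y}-\bm{X}\bm{\beta}_F)/RSS_F^{1/2}$. The columns of $[\bm{Q},\bm{e}]$ are an orthonormal basis for the column space of $\bm{A}$, so this matrix has the same row norms as $\bm{U}$. Applying Theorem \ref{thm:bound} to it shows that $[\bm{S}\bm{Q},\bm{S}\bm{e}]\overset{d}{\to}k^{-1/2}[\bm{G},\bm{g}]$, where $[\bm{G},\bm{g}]$ has independent standard normal entries.

The $k\times p$ matrices of rank $p$ form an open set that contains $\bm{G}$ almost surely, so $\bm{S}\bm{Q}$ has rank $p$ with probability tending to one. On that event the normal equations give
\begin{align*}
RSS_F^{-1/2}(\bm{X}^{\T}\bm{X})^{1/2}(\bm{\beta}_S-\bm{\beta}_F)=\{(\bm{S}\bm{Q})^{\T}\bm{S}\bm{Q}\}^{-1}(\bm{S}\bm{Q})^{\T}\bm{S}\bm{e}.
\end{align*}
By the continuous mapping theorem, the left side converges in distribution to $\bm{\xi}=(\bm{G}^{\T}\bm{G})^{-1}\bm{G}^{\T}\bm{g}$.

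The law of $\bm{\xi}$ is spherically symmetric, so it is determined by that of the first coordinate $\xi_1$. Given $\bm{G}$, this coordinate is $N(0,1/\rho)$, where $\rho=1/\{(\bm{G}^{\T}\bm{G})^{-1}\}_{11}$ is the squared distance from the first column of $\bm{G}$ to the span of the other $p-1$ columns. Thus $\rho\sim\chi^2_{k-p+1}$, and $(k-p+1)^{1/2}\xi_1$ has the $t$-distribution on $k-p+1$ degrees of freedom. It follows that $(k-p+1)^{1/2}\bm{\xi}\sim\mathrm{Student}(\bm{0},\bm{I}_p,k-p+1)$. \qed

\end{document}
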